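# The Worst-Case Error of Studentized Causal Inference from Strip-Plot Designs

Claude

*Autonomous unpublished manuscript*

*Abstract*: A treatment contrast in a strip-plot design can be studied through Student's statistic applied to the block-level estimates. We obtain the worst-case randomization tail of this statistic for any number of blocks, with no bound, moment or symmetry condition on the potential outcomes. Let $T$ be its self-normalized form and $m$ the number of treatment combinations. Under between-block additivity, the largest possible value of $\Pr(T\ge\sqrt k)$ is exactly $(1-1/m)^k$, for every positive integer $k$ not exceeding $(m-2)^2$ or the number of blocks. An exponential bound with the best possible exponent holds at all thresholds. These results give confidence limits with guaranteed coverage. They extend to block effects of unrestricted magnitude, at a cost depending only on their asymmetry.

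*Key words*: Between-block additivity; complete mixability; finite-sample coverage; maximal inequality; self-normalized sum.

*2020 Mathematics Subject Classification*: 62K15, 62G15, 60E15.

## 1. Introduction

When neither of two factors can be varied easily from one unit to the next, an experimenter may assign one of them to the rows, and the other to the columns, of each of several rectangular blocks. Alquallaf, Huda and Mukerjee (2018), hereafter AHM, studied such strip-plot designs using potential outcomes. They gave an unbiased estimator of a treatment contrast, together with a conservative variance estimator that is unbiased under between-block additivity. The coverage of the resulting interval was examined by simulation.

This leaves open what the randomization guarantees about that interval. Between-block additivity restricts only block averages. It does not determine the missing potential outcomes, so Fisher's randomization test is unavailable. It also permits arbitrary outliers, so a normal approximation cannot hold uniformly, however many blocks are used.

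The present paper shows that there is nevertheless a finite-sample guarantee, and that it takes a simple exact form. Section 2 fixes the notation. In Section 3 we find the worst-case tail probability of the studentized estimator, derive a bound with optimal exponent for all thresholds, and obtain confidence limits. We then remove the additivity assumption. Section 4 gives numerical consequences. For example, in the $2\times3$ layouts simulated by AHM, a one-sided error that is nominally 2.5% can exceed 48% under between-block additivity, but cannot exceed 55%. The longer proofs are collected in the appendix.

We close this section with earlier work. The closest result is that of Efron (1969). A self-normalized sum of independent symmetric variables, such as arises from matched pairs with equal pair-level effects, has tail at most $\exp(-t^2/2)$. His argument conditions on absolute values and needs symmetry, which is lost in larger blocks. Even with symmetry, exact worst-case tails are difficult to find; see Keller and Klein (2022). Bakirov and Székely (2006) found them for normal scale mixtures. Pinelis (2007) handled bounded asymmetry by modifying the normalizer, whereas we keep Student's statistic unchanged.

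In causal inference, Zhao, Ding, Mukerjee and Dasgupta (2018) treated variance estimation for split-plot designs, and Tian, Liu, Shi and Ding (2026) developed large-sample inference under row and column randomization. The finite-sample intervals of Sandoval et al. (2026) and Freidling (2026) require outcomes in a known bounded range.

Our main tool, Lemma A.1, shows that a product of independent factors can be maximized over a scale parameter at no cost in Markov's inequality. For linear factors, this goes back to a conjecture of Wang and Zhao (2003), proved by Ming, Shen and Wang (2026). Unbounded outcomes call for nonlinear factors. We build these from truncations, in an asymmetric version of a device of Bercu and Touati (2008). The linearization of the self-normalized sum is standard; see Shao (1997).

## 2. Preliminaries

There are $B\ge2$ blocks, each a $P\times Q$ array of units, where $P,Q\ge2$. In each block, the $P$ levels of one factor are allotted to the rows, and the $Q$ levels of the other to the columns, by uniform random permutations. All $2B$ permutations are independent. Write
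$$m=PQ\ (\ge4),\qquad \kappa=m-1,\qquad \omega=\log(m/\kappa).$$

Let $Y_b(rc;pq)$ denote the potential outcome under treatment combination $pq$ of the unit in row $r$ and column $c$ of block $b$. These are arbitrary fixed real numbers. Let $\bar Y_b(pq)$ be their mean over the block and $Y_b^{\rm obs}(pq)$ the outcome observed there under $pq$. Given coefficients $l(pq)$ that sum to zero and are not all zero, put
$$\bar\tau_b=\sum_{p,q}l(pq)\bar Y_b(pq),\qquad \hat\tau_b=\sum_{p,q}l(pq)Y_b^{\rm obs}(pq).$$
The estimand $\bar\tau$ and its estimator $\hat\tau$ are the respective averages over blocks. The interval of AHM is
$$\hat\tau\mp z\hat v^{1/2},\qquad \hat v=\sum_{b=1}^B(\hat\tau_b-\hat\tau)^2/\{B(B-1)\},\tag{1}$$
with $z$ a normal quantile. *Between-block additivity* means that every difference $\bar Y_b(p_1q_1)-\bar Y_b(p_2q_2)$ is free of $b$. Our upper bounds use only its consequence $\bar\tau_1=\cdots=\bar\tau_B$.

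It is convenient to work with
$$T=\frac1V\sum_{b=1}^BX_b,\qquad X_b=\hat\tau_b-\bar\tau,\qquad V=\Big(\sum_{b=1}^BX_b^2\Big)^{1/2},$$
where $T=0$ if $V=0$. Note that $V^2=B(B-1)\hat v+B(\hat\tau-\bar\tau)^2$. Hence, for $0<t<\sqrt B$, we have $T\ge t$ if and only if $\hat\tau-\bar\tau$ is positive and at least $z\hat v^{1/2}$, where
$$z=t\{(B-1)/(B-t^2)\}^{1/2}.\tag{2}$$
Thus the upper tail of $T$ governs the lower limit in (1). Changing the sign of the contrast gives the corresponding statements for the upper limit.

Call a finitely valued random variable *$m$-balanced* if $m$ possibly dependent copies of it can be constructed with sum identically zero. This is complete mixability with center zero, in the terminology of Wang and Wang (2011).

**Proposition 1.** *The variables $\hat\tau_b-\bar\tau_b$, $1\le b\le B$, are independent. Each of them, and the sum of any subset of them, is $m$-balanced.*

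*Proof.* Independence holds by design. Given an assignment, relabel every $pq$ as $(p+i,q+j)$, modulo $P$ and $Q$ respectively. Each of these $m$ relabelings preserves the randomization distribution. Across them, every unit receives every treatment combination exactly once. The $m$ resulting values of $\hat\tau_b$ therefore add up to $m\bar\tau_b$, for all $b$ simultaneously. □

## 3. Main results

*3.1 The exact worst case*

Let $\pi_B(t)$ be the supremum of $\Pr(T\ge t)$ over all potential outcomes that satisfy between-block additivity.

A lower bound comes from the following configuration. Fix $pq$ with $l(pq)\ne0$. In each of $k$ blocks, take
$$l(pq)Y_b(11;pq)=-\kappa,\qquad l(pq)Y_b(rc;pq)=1\quad(rc\ne11),\tag{3}$$
and set every other potential outcome to zero. All block means vanish, so between-block additivity holds. With probability $(1-1/m)^k$, none of the $k$ exceptional outcomes is observed, and then $T=\sqrt k$.

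Our first theorem shows that no configuration does worse at this threshold. Define
$$t_4=\sqrt5,\qquad t_6=\sqrt{22},\qquad t_m=m-2\ \text{ for all other }m.$$

**Theorem 1.** *For every $B$ and $0<t\le t_m$,*
$$\pi_B(t)\le(1-1/m)^{t^2}.$$
*Consequently, for every contrast and every positive integer $k\le\min(B,t_m^2)$,*
$$\pi_B(\sqrt k)=(1-1/m)^k.\tag{4}$$

The value in (4) depends on neither the contrast nor the number of blocks. If $t^2\le\min(B,t_m^2)$ is not an integer, then (3) gives $\pi_B(t)\ge(1-1/m)^{\lceil t^2\rceil}$, so the theorem determines $\pi_B(t)$ to within a factor $1-1/m$.

*3.2 A bound for all thresholds*

Put $\psi(x)=2x-x^2$ and
$$G(\theta,s)=\kappa\exp\{\theta\psi(s)\}+\exp\{\theta\psi(-\kappa s)\}.$$
Let $\theta_m$ be the largest $\theta$ such that $G(\theta,s)\le m$ for all $0\le s\le1$.

**Theorem 2.** (a) *For every $B$ and every $t>0$, $\pi_B(t)\le\exp(-\theta_mt^2)$.*

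(b) *The exponent is optimal: $t^{-2}\log\sup_B\pi_B(t)\to-\theta_m$ as $t\to\infty$.*

(c) *We have $\omega-\kappa^{-1}e^{-0.7\kappa}\le\theta_m<\omega$. Moreover, $\theta_4\ge0.28$.*

The bound in Theorem 1 equals $\exp(-\omega t^2)$, so little is lost in passing to Theorem 2. For $m=4$, for example, $\omega=0.2877$. Because $\theta_m<\omega$, part (b) also shows that (4) fails for sufficiently large $k$ and suitable $B$. Some restriction on the threshold in Theorem 1 is thus necessary.

*3.3 Confidence limits*

Let $\alpha\in(0,1/2)$ be the error allowed in each tail, and put $k_\alpha=\log\alpha/\log(1-1/m)$. Theorem 1, with (2) and (3), yields the following.

**Corollary 1.** *Suppose $k_\alpha\le t_m^2$ and $B>k_\alpha$. In (1), take*
$$z=\{k_\alpha(B-1)/(B-k_\alpha)\}^{1/2}.$$
*Then, under between-block additivity, each limit errs with probability at most $\alpha$, and the coverage is at least $1-2\alpha$. No multiplier (2) with $t^2<\lceil k_\alpha\rceil-1$ guarantees error at most $\alpha$ in each tail.*

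For $\alpha=0.025$, the condition $k_\alpha\le t_m^2$ holds for every strip-plot design except the $2\times2$. Indeed, $k_\alpha=20.23$ when $m=6$, and $k_\alpha\le m\log40\le(m-2)^2$ when $m\ge8$. Whenever the condition fails, Theorem 2 permits $t^2=\theta_m^{-1}\log(1/\alpha)$ in (2), provided this is less than $B$.

Apart from the case of equality, the requirement $B>k_\alpha$ cannot be weakened by any method of analysis.

**Proposition 2.** *If $B<k_\alpha$, then no real-valued function of the assignment and the observed outcomes is a lower confidence limit for $\bar\tau$ with error at most $\alpha$ throughout between-block additivity.*

*Proof.* Fix $pq$ with $l(pq)\neq0$. Let $l(pq)Y_b(11;pq)=-C$ in every block, with all other potential outcomes zero. Between-block additivity holds, and $\bar\tau=-C/m$. With probability $(1-1/m)^B>\alpha$, every observed outcome is zero. On that event the limit takes finitely many values, none depending on $C$. For large $C$, all of them exceed $\bar\tau$. □

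*3.4 Unequal block effects*

Some condition on the block effects $\bar\tau_b$ is needed. Otherwise the argument just given, applied to a single block, forces an error of at least $1-1/m$ for every $B$. The condition need not, however, limit their magnitude.

Write $x_+=\max(x,0)$. Define the *asymmetry* of the block effects as the smallest $\gamma\ge0$ for which
$$\sum_{b=1}^B(\bar\tau-\bar\tau_b-\gamma s)_+\le\sum_{b=1}^B(\bar\tau_b-\bar\tau-s)_+\quad\text{for all }s>0.\tag{5}$$
This compares the length of their lower tail with that of their upper tail, and is free of location and scale. It is zero for equal block effects, and at most one for block effects placed symmetrically about $\bar\tau$.

For any unequal block effects, $\gamma\le H/d$, where $H=\bar\tau-\min_b\bar\tau_b$ and $d$ is the mean of the positive deviations $\bar\tau_b-\bar\tau$. To see this, let $D$ be the sum of those deviations. The left side of (5) is at most $D(1-\gamma s/H)_+$, while the right side is at least $D(1-s/d)_+$.

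**Theorem 3.** (a) *For arbitrary potential outcomes, every $B$ and every $t>0$,*
$$\Pr(T\ge t)\le\exp\Big(-\frac{\theta_mt^2}{1+3\gamma/2}\Big).$$

(b) *Suppose the blocks can be partitioned, in a way that need not be known, into groups of size at most $R$ such that the $\bar\tau_b$ average to $\bar\tau$ in each group. Then $\Pr(T\ge t\sqrt R)$ obeys the upper bounds on $\pi_B(t)$ in Theorems 1 and 2(a). For every positive integer $k\le\min(B/R,t_m^2)$, the largest value of $\Pr(T\ge\sqrt{Rk})$ over such potential outcomes is exactly $(1-1/m)^k$.*

The configuration attaining the bound in (b) has $\gamma=R-1$. Thus, for integer $\gamma$, an inflation of these thresholds by $(1+\gamma)^{1/2}$ is unavoidable. The inflation $(1+3\gamma/2)^{1/2}$ in (a) is less than $1.23$ times this.

## 4. Numerical results

Table 1 concerns an error of $0.025$ in each tail under between-block additivity. The necessary value of $t$ comes from (3) and is rounded down. The sufficient value comes from Theorem 1, or from Theorem 2 for the $2\times2$ design, and is rounded up. The last two columns compare the number of blocks needed for finite limits by any method with the number needed by (1).

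Table 1. *Thresholds and numbers of blocks for $\alpha=0.025$*

| Design | Necessary $t$ | Sufficient $t$ | Necessary $B$, any method | Sufficient $B$ for (1) |
|---|---|---|---|---|
| $2\times2$ | 3.46 | 3.63 | 13 | 14 |
| $2\times3$ | 4.47 | 4.50 | 21 | 21 |
| $2\times4$ | 5.19 | 5.26 | 28 | 28 |
| $3\times3$ | 5.56 | 5.60 | 32 | 32 |
| $3\times4$ | 6.48 | 6.52 | 43 | 43 |
| $4\times4$ | 7.54 | 7.57 | 58 | 58 |

AHM simulated the $2\times3$ design with $z=1.96$ and $B=20,40,60$. By (2), these correspond to $t^2=3.36,\ 3.59,\ 3.67$. Under between-block additivity, the worst-case error of either limit is then at least $(5/6)^4=0.482$, and at most $0.542$, $0.521$ and $0.513$, respectively. For $B=60$, Corollary 1 replaces $1.96$ by $5.48$.

The nearly nominal coverage in their additive simulations therefore depends on the regularity of the outcomes generated. For outcomes of that kind our multipliers are conservative, but Table 1 shows that they can hardly be reduced without further assumptions. In their nonadditive simulations, $\bar\tau_b$ is proportional to $\sqrt b$. The ratio $H/d$ then stays bounded as $B$ grows, so Theorem 3(a) gives a bound uniform in $B$, whatever the variation within blocks.

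The upper bounds use the design only through Proposition 1. They therefore also hold for randomized complete block designs with $m\ge4$ treatments, for split-plot designs arranged in complete blocks, and for strip-plot blocks in which each level occupies an equal number of rows or columns.

Two matters remain open. We have only bracketed $\pi_B(t)$ when $t^2$ is not an integer or $t>t_m$. Also, our sharpness statements concern each tail separately, and the sum of the two bounds is not claimed to be sharp for the total error.

## Appendix

**Lemma A.1.** *Let $f$ be a nonnegative, nondecreasing Lipschitz function on the real line with $f(0)=1$. Let $\xi_1,\ldots,\xi_n$ be independent and finitely valued, with $Ef(u\xi_b)\le1$ for all $u\ge0$ and all $b$. Let $\eta_1,\ldots,\eta_n$ be nonrandom, nondecreasing, locally Lipschitz functions on $[0,\infty)$ that vanish at zero. Then, for $a>1$,*
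$$\Pr\Big[\prod_{b=1}^nf\{\eta_b(\lambda)\xi_b\}\ge a\ \text{ for some }\lambda\ge0\Big]\le1/a.$$

*Proof.* <u>Step 1</u> (factors with mean one): Define
$$A_b(u)=E[\{f(u\xi_b)-1\}1(\xi_b>0)],\qquad N_b(u)=E[\{1-f(u\xi_b)\}1(\xi_b<0)].$$
Both are continuous and nondecreasing, both vanish at zero, and $A_b\le N_b$. So there is a smallest $u\ge0$ with $N_b(u)=A_b\{\eta_b(\lambda)\}$; call it $\sigma_b(\lambda)$. The function $\sigma_b$ is nondecreasing and $\sigma_b\le\eta_b$. For $x$ in the support of $\xi_b$, let
$$h_b(\lambda,x)=\begin{cases}f\{\eta_b(\lambda)x\},&x\ge0,\\ f\{\sigma_b(\lambda)x\},&x<0.\end{cases}$$
Then $h_b(\lambda,x)\ge f\{\eta_b(\lambda)x\}$, $h_b(0,x)=1$ and $Eh_b(\lambda,\xi_b)=1$. As a function of $\lambda$, $h_b$ is nondecreasing if $x\ge0$ and nonincreasing if $x<0$.

It is also locally Lipschitz in $\lambda$. This is clear for $x\ge0$. For the finitely many $x<0$, the increments of $h_b$ share one sign, and their probability-weighted sum is minus the increment of the locally Lipschitz function $A_b\{\eta_b(\lambda)\}$. Hence the derivative $h_b'$ in $\lambda$ exists almost everywhere, with $Eh_b'(\lambda,\xi_b)=0$.

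<u>Step 2</u> (omitting one factor): Let $M(\lambda)=\prod_bh_b(\lambda,\xi_b)$, and let $M_b(\lambda)$ be this product without its $b$th factor. Let $I(\lambda)$ and $I_b(\lambda)$ be the indicators that $M$ and $M_b$, respectively, stay below $a$ on $[0,\lambda]$.

If $\xi_b\ge0$, then $M\ge M_b$ throughout, so $I\le I_b$, and $h_b'\ge0$. If $\xi_b<0$, then $M\le M_b$ throughout, so $I\ge I_b$, and $h_b'\le0$. In both cases $Ih_b'\le I_bh_b'$.

Let $\lambda^*$ be the first $\lambda$ at which $M$ reaches $a$, or infinity if there is none. For finite $\Lambda$,
$$M\{\min(\lambda^*,\Lambda)\}=1+\sum_b\int_0^\Lambda IM_bh_b'\,d\lambda\le1+\sum_b\int_0^\Lambda I_bM_bh_b'\,d\lambda.$$
Because $I_bM_b$ is independent of $\xi_b$, the right side has expectation one. As $M\ge0$, we get $a\Pr(\lambda^*\le\Lambda)\le1$. Now let $\Lambda\to\infty$, and recall that $M$ dominates the product in the statement. □

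Write $\bar\psi(x)=\psi\{\min(x,1)\}$. This function is nondecreasing, and $\bar\psi\ge\psi$. For $0<\theta\le\omega$, define
$$f_\theta(x)=\begin{cases}\exp\{\theta\bar\psi(x)\},&x\ge0,\\ m-\kappa\exp\{\theta\bar\psi(-x/\kappa)\},&x<0.\end{cases}$$
Then $f_\theta$ is nondecreasing and Lipschitz, with $f_\theta(0)=1$. It is nonnegative because $\kappa e^\theta\le m$.

**Lemma A.2.** *If $\xi$ is $m$-balanced and $0<\theta\le\omega$, then $Ef_\theta(u\xi)\le1$ for all $u\ge0$.*

*Proof.* For $s>0$, let $c_s(x)=\max\{-\kappa s,\min(x,s)\}$. If $x_1+\cdots+x_m=0$, then $\sum_ic_s(x_i)\le0$. Indeed, either $c_s(x_i)\le x_i$ for every $i$, or one term equals $-\kappa s$ and the remaining $\kappa$ terms are each at most $s$. Thus $Ec_s(u\xi)\le0$.

On $(0,1)$, we have $-f_\theta''(s)=2\theta\{1-2\theta(1-s)^2\}f_\theta(s)\ge0$, since $\omega<1/2$. Also,
$$f_\theta(x)-1=\int_0^1c_s(x)\{-f_\theta''(s)\}\,ds.$$
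For $x\ge0$, this follows by integration by parts, using $f_\theta'(1)=0$. For $x<0$, it then follows from $c_s(x)=-\kappa c_s(-x/\kappa)$. Taking expectations completes the proof. □

**Lemma A.3.** *We have $G(\omega,s)\le m$ for $0\le s\le t_m/\kappa$. Furthermore, Theorem 2(c) holds.*

*Proof.* <u>Step 1</u> (shape of $G$): Put $x=1-s$ and $y=1+\kappa s$, so that
$$G(\theta,s)=e^\theta(\kappa e^{-\theta x^2}+e^{-\theta y^2}),\qquad G(\theta,0)=m.$$
For $\theta>0$ and $0\le s<1$, the derivative $\partial G/\partial s$ has the sign of $K(s)=\theta(y^2-x^2)-\log(y/x)$. Now $K(0)=0$, and
$$K'(s)=m\,[\,2\theta\{1+(\kappa-1)s\}xy-1\,]/(xy).$$
A product of positive affine functions is log-concave, so the set where $K'>0$ is an interval. Hence so is the set where $K>0$. As $s$ grows, $G$ is therefore first nonincreasing, then increasing, and then nonincreasing, with some phases possibly absent.

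<u>Step 2</u> (the case $\theta=\omega$): Since $G(\omega,1)>m$, a point $s_1$ with $G(\omega,s_1)\le m$ cannot belong to the last phase. For such a point, $G(\omega,s)\le m$ on all of $[0,s_1]$. It thus suffices to verify, at $s=t_m/\kappa$, the equivalent inequality
$$e^{-\omega y^2}\le\kappa(1-e^{-\omega x^2}).\tag{A.1}$$

First take $s=(m-2)/\kappa$, for any $m\ge4$. Then $x=1/\kappa$ and $y=\kappa$. As $\kappa\ge3$, we have $\omega\kappa\ge0.86$ and $\omega/\kappa^2\le0.04$. The right side of (A.1) is therefore at least $0.98\,\omega/\kappa\ge0.84/\kappa^2$. The left side is at most $e^{-0.86\kappa}\le0.69/\kappa^2$.

For $m=4$ and $s=\sqrt5/3$, the left and right sides of (A.1) are $0.0492$ and $0.0554$. For $m=6$ and $s=\sqrt{22}/5$, they are $0.00273$ and $0.00349$. This proves the first assertion.

<u>Step 3</u> (bounds on $\theta_m$): For $\theta\ge\omega$ we have $G(\theta,1)>m$, so $\theta_m<\omega$.

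Next let $\theta=\omega-\kappa^{-1}e^{-0.7\kappa}$, and note that $\theta\kappa\ge0.86-e^{-2.1}>0.7$. For $s\le(m-2)/\kappa$, Step 2 and the convexity of $G$ in $\theta$ give $G(\theta,s)\le m$, because $G(0,s)=m$. For larger $s$, we have $y\ge\kappa$, and
$$e^{-\theta}G(\theta,s)\le\kappa+e^{-0.7\kappa}=\kappa(1+\omega-\theta)\le\kappa e^{\omega-\theta}=me^{-\theta}.$$

Finally, let $m=4$ and $\theta=0.28$. On $[0.9,1]$,
$$e^{-\theta}G(\theta,s)\le3+e^{-0.28\times13.69}<3.022<4e^{-\theta}.$$
Moreover, $K(0.9)=0.28\times13.68-\log37>0$, so $0.9$ lies in the increasing phase. Hence $G(\theta,s)\le4$ on $[0,0.9]$ too. □

**Proof of Theorem 1.** Under between-block additivity, the $X_b$ are independent and $m$-balanced, by Proposition 1. On the event $T\ge t$, choose $\lambda=t/V$. Then
$$\sum_b\psi(\lambda X_b)=2tT-t^2\ge t^2,\qquad \lambda X_b\ge-t\ \text{ for all }b.\tag{A.2}$$

We claim that $f_\omega(x)\ge\exp\{\omega\psi(x)\}$ for $x\ge-t_m$. For $x\ge0$ this is immediate. For $x=-\kappa s$, with $0<s\le t_m/\kappa<1$, it is the inequality $G(\omega,s)\le m$ of Lemma A.3.

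By (A.2), $T\ge t$ therefore implies that $\prod_bf_\omega(\lambda X_b)\ge\exp(\omega t^2)$ for some $\lambda$. Lemmas A.1 and A.2, with $\eta_b(\lambda)=\lambda$, give $\Pr(T\ge t)\le\exp(-\omega t^2)=(1-1/m)^{t^2}$. Configuration (3) yields equality in (4). □

**Proof of Theorem 2.** Part (c) was proved in Lemma A.3.

(a) We have
$$f_{\theta_m}(x)\ge\exp\{\theta_m\bar\psi(x)\}\quad\text{for all real }x.\tag{A.3}$$
For $x\ge0$ there is equality, and for $-\kappa\le x<0$ this is the definition of $\theta_m$. For $x\le-\kappa$, the left side is constant while the right side is increasing. The result follows from (A.2) and Lemmas A.1 and A.2, as before.

(b) Let $\theta>\theta_m$, and choose $s\in(0,1]$ with $G(\theta,s)>m$. Use (3) in all $B$ blocks, and put $Z_b=\psi(sX_b)$. These variables are independent and identically distributed, with $EZ_b=-\kappa s^2<0$ and $Ee^{\theta Z_b}=G(\theta,s)/m>1$. Hence $Ee^{\theta'Z_b}=1$ for some $\theta'\in(0,\theta)$.

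Let $\Pr^*$ be the probability with density $\exp(\theta'\sum_bZ_b)$. Under it, the $Z_b$ remain independent and identically distributed, and their mean $\zeta$ is positive by strict convexity of the moment generating function. Fix $\varepsilon>0$ and take $B=\lfloor(1+\varepsilon)t^2/\zeta\rfloor$.

If $\sum_bZ_b\ge t^2$, then $2s\sum_bX_b\ge t^2+s^2V^2\ge2stV$, with $V>0$, so that $T\ge t$. Thus
$$\pi_B(t)\ge\exp\{-\theta'(1+2\varepsilon)t^2\}\,{\Pr}^*\Big\{t^2\le\sum_bZ_b\le(1+2\varepsilon)t^2\Big\}.$$
The last probability tends to one as $t\to\infty$, by the law of large numbers. Letting $\varepsilon\downarrow0$ and $\theta\downarrow\theta_m$, and using (a), we obtain (b). □

**Proof of Theorem 3.** (a) The idea is to absorb the block effects into the functions $\eta_b$ of Lemma A.1.

<u>Step 1</u> (a deterministic inequality): Put $\nu_0=-3\gamma/4$ and $\rho=1-2\nu_0=1+3\gamma/2$. Define
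$$\phi(\nu)=2\max\{\nu_0,\min(\nu,3/4)\},\qquad
\beta(\nu)=\begin{cases}(1-2\nu_0)/(1-\nu_0),&\nu<\nu_0,\\ (1-2\nu)/(1-\nu),&\nu_0\le\nu\le1/4,\\ 1/(6\nu),&\nu>1/4.\end{cases}$$
We show that, for all real $\nu$ and $w$,
$$\psi(\nu+w)-\phi(\nu)\le\rho\,\bar\psi\{\beta(\nu)w/\rho\}.\tag{A.4}$$

Write $\beta=\beta(\nu)$. If $\nu_0\le\nu\le3/4$, then $\phi(\nu)=2\nu$, and
$$\rho\psi(\beta w/\rho)-\psi(\nu+w)+2\nu=(1-\beta^2/\rho)w^2-2(1-\nu-\beta)w+\nu^2.$$
This is nonnegative if $\beta^2\le\rho$ and $(1-\nu-\beta)^2\le\nu^2(1-\beta^2/\rho)$. Cases (i) and (ii) verify these conditions, and cases (iii) and (iv) cover the remaining $\nu$.

(i) Let $\nu_0\le\nu\le1/4$. Then $1-\nu-\beta=\nu^2/(1-\nu)$. Since $\rho\ge1-2\nu>0$,
$$1-\beta^2/\rho\ge1-(1-2\nu)/(1-\nu)^2=\nu^2/(1-\nu)^2.$$

(ii) Let $1/4<\nu\le3/4$. Then $\beta<1$ and $0\le1-\nu-\beta\le1-2/\sqrt6$. Hence
$$(1-\nu-\beta)^2<0.034<\nu^2-1/36\le\nu^2(1-\beta^2/\rho).$$

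(iii) Let $\nu<\nu_0$. Apply (A.4) to the pair $\nu_0$ and $w+\nu-\nu_0$. The left side is unchanged. The right side is no larger than the one required, because $\bar\psi$ is nondecreasing.

(iv) Let $\nu>3/4$ and $u=w/\nu$, so that $\beta w=u/6$. If $u\ge-1$, the left side of (A.4) is at most $-1/2$, and the right side is at least $-1/3-1/36$. If $u<-1$, then $\psi\{\nu(1+u)\}\le\psi\{3(1+u)/4\}$, and (A.4) follows from case (ii) applied to the pair $3/4$ and $3u/4$.

<u>Step 2</u> (use of Lemma A.1): Write $X_b=\mu_b+\xi_b$, where $\mu_b=\bar\tau_b-\bar\tau$ and $\xi_b=\hat\tau_b-\bar\tau_b$. Since $\sum_b\mu_b=0$, condition (5) with $s=3/(4\lambda)$ says that $\sum_b\phi(\lambda\mu_b)\le0$ for every $\lambda>0$.

Let $\eta_b(\lambda)=\lambda\beta(\lambda\mu_b)/\rho$. This is locally Lipschitz and vanishes at zero. It is nondecreasing when $\mu_b\le0$, because $\beta$ is positive and nonincreasing. It is nondecreasing when $\mu_b>0$, because $\nu\beta(\nu)$ increases on $[0,1/4]$ and is constant thereafter.

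On the event $T\ge t$, take $\lambda=t/V$. The first relation in (A.2), which does not need additivity, together with (A.4), gives
$$t^2\le\sum_b\{\psi(\lambda\mu_b+\lambda\xi_b)-\phi(\lambda\mu_b)\}\le\rho\sum_b\bar\psi\{\eta_b(\lambda)\xi_b\}.$$
By (A.3), $\prod_bf_{\theta_m}\{\eta_b(\lambda)\xi_b\}\ge\exp(\theta_mt^2/\rho)$. Proposition 1 and Lemmas A.1 and A.2 now yield (a).

(b) Let $S_g$ be the sum of the $X_b$ in group $g$. By hypothesis, it equals the sum of the $\hat\tau_b-\bar\tau_b$ in that group. So the $S_g$ are independent and $m$-balanced, by Proposition 1. The Cauchy–Schwarz inequality gives $\sum_gS_g^2\le RV^2$. Hence $T\ge t\sqrt R$ implies $\sum_gS_g/(\sum_gS_g^2)^{1/2}\ge t$. The upper bounds in Theorems 1 and 2(a) used only independence and $m$-balance, so they apply to this event.

For attainment, form $k$ groups of $R$ blocks, and fix $pq$ with $l(pq)\ne0$. Let $l(pq)Y_b(rc;pq)=1$ for every unit in these groups, except for one unit in each group, where it equals $1-Rm$. Set all other potential outcomes to zero, and let each remaining block form its own group. Every group then has average effect $\bar\tau=0$. With probability $(1-1/m)^k$, no exceptional outcome is observed, and then $T=\sqrt{Rk}$. □
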